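# ON THE RATE AT WHICH DATA CAN SWAMP A PRIOR

Claude

*Autonomous unpublished manuscript*

An unknown probability on the line is estimated from $n$ independent observations. With a Dirichlet prior, the Bayes estimate is within $C/n$ of the empirical distribution in the Lévy metric. We show that any prior obeying such a bound picks discrete distributions. For every prior on densities, the distance is of larger order than $(\log n)^{3/2}/n$, almost surely under that prior. For bounded or continuous densities, it is of larger order than $(\log n)^2/n$. Series tests determine exactly which bounds $Cw_n/n$, with $w_n$ nondecreasing, can be met for all data sets. This settles how fast the one-step forecasts from such priors can merge, in the Lévy metric, with those from a Dirichlet.

*Key words and phrases.* Merging of opinions, Dirichlet prior, random densities, predictive distribution, lower bounds.

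**1. Rates of merging.** Two statisticians who start with different opinions and see the same data may hope to end up agreeing. Diaconis and Freedman (1986, Theorem 3) made this precise: a prior is consistent if and only if every other Bayesian is sure that their forecasts will merge weak-star. That theorem gives no rate. The same paper warns that in high dimensions the data may overcome the prior only slowly, and it raises the problem of how much the rate can be improved by changing the prior a little. It also records a common objection to the Dirichlet prior, which picks discrete distributions.

This paper shows that the rate and the discreteness are connected. A Bayesian who believes in continuous distributions must give up some speed. Belief in a density costs more, and belief in a continuous density more still. We find the least possible cost in each case, over all priors.

The results are stated in this section. Section 2 discusses earlier work, and Section 3 explains informally where the logarithms come from. The proofs are in the appendices.

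Let $\nu$ be a prior on the probabilities $\theta$ on $\mathbb R$. Given $\theta$, the observations $X_1,X_2,\ldots$ are independent with law $\theta$. Write $P_\nu$ for the joint law of parameter and data, and $\theta(f)$ for $\int f\,d\theta$. Let $\theta_n$ be the empirical distribution of $X_1,\ldots,X_n$. Let $\hat\theta_n$ be the posterior mean of $\theta$, which is both the Bayes estimate and the forecast for $X_{n+1}$.

The Lévy distance $\lambda(\alpha,\beta)$ is the least $\varepsilon\ge0$ such that

$$\alpha(-\infty,t-\varepsilon]-\varepsilon\le\beta(-\infty,t]\le\alpha(-\infty,t+\varepsilon]+\varepsilon\quad\text{for all }t.$$

It metrizes the weak-star topology. We measure the weight of the prior, in units of one observation, by

$$W_n=n\,\lambda(\hat\theta_n,\theta_n).$$

Three examples indicate the scale.

*A point mass.* If $\nu$ is sure that $\theta$ is uniform on $[0,1]$, then $W_n$ is of order $\sqrt n$ in probability.

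*The Dirichlet.* With base measure $\alpha$ of total mass $\|\alpha\|$, the estimate is $(\alpha+n\theta_n)/(\|\alpha\|+n)$. So $W_n\le\|\alpha\|$ for all data. It follows that for any prior $\nu$, $W_n$ is within $\|\alpha\|$ of $n$ times the distance between the forecast from $\nu$ and the Dirichlet forecast. The theorems below are therefore also statements about merging.

*Smoothing the sample.* Convolve $\theta_n$ with a smooth kernel supported on $[-1/n,1/n]$. The result has a smooth density and is within $1/n$ of $\theta_n$. Thus the lower bounds below come from the requirement that the estimates be Bayes.

THEOREM 1. *Let $\nu$ be any prior. For $\nu$-almost all $\theta$, the following statements hold along $\theta^\infty$-almost all data sequences.*

(a) *If $\theta$ is not singular with respect to Lebesgue measure, then*

$$\frac{W_n}{(\log n)^{3/2}}\to\infty\qquad\text{and}\qquad\sum_n\frac{(\log n)^2}{n(1+W_n)^2}<\infty.$$

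(b) *If $\theta$ has a bounded density on some open interval of positive $\theta$-measure, then*

$$\frac{W_n}{(\log n)^{2}}\to\infty\qquad\text{and}\qquad\sum_n\frac{\log n}{n(1+W_n)}<\infty.$$

These bounds are exact. Let $1\le w_1\le w_2\le\cdots$. Say that $\nu$ *attains* $\{w_n\}$ if, for some constant $C$ and some version of the posterior, $W_n\le Cw_n$ for every $n$ and every data set in $\mathbb R^n$.

THEOREM 2. *The sequence $\{w_n\}$ is attained by some prior concentrated on*

(a) *the continuous distributions, if and only if $w_n\to\infty$;*

(b) *the distributions with densities, if and only if $\sum(\log n)^2/(nw_n^2)<\infty$;*

(c) *the distributions with continuous densities, if and only if $\sum(\log n)/(nw_n)<\infty$.*

*The criterion in* (c) *also applies to bounded densities.*

Necessity in (b) and (c) is immediate from Theorem 1. Necessity in (a) comes from the next result.

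THEOREM 3. *Suppose there is a constant $B$ with $W_n\le B$ for all $n$, almost surely $P_\nu$. Then $\nu$-almost all $\theta$ are discrete.*

REMARKS. (1) Priors on densities can attain $(\log n)^{3/2}(\log\log n)^\beta$ exactly when $\beta>\frac12$. Priors on continuous densities can attain $(\log n)^2(\log\log n)^\beta$ exactly when $\beta>1$.

(2) The lower bounds hold for data generated from the prior itself. The upper bounds hold for all data, including the imaginary samples in the "what if" method of Diaconis and Freedman. In (b) and (c), these two standards lead to the same answer.

(3) When the series in (b) or (c) converges, the priors of the stated kind which attain $\{w_n\}$ and are consistent at every $\theta$ form a weak-star dense set. This is proved in Appendix B. So any rate permitted by the test can be had through a small change in any prior.

(4) The Lévy distance is at most the sup distance between distribution functions. Theorems 1 and 3 therefore hold for the sup distance too. Sufficiency in Theorem 2 is asserted only for $\lambda$.

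**2. Connections with earlier work.** The study of merging goes back to Blackwell and Dubins (1962). The Dirichlet and tail-free priors were developed by Freedman (1963), Fabius (1964) and Ferguson (1973). For discreteness of the Dirichlet, see Blackwell (1973). Kraft (1964) gave a square-summability condition under which tail-free priors pick densities.

The closest statistical results are those of Berti, Crimaldi, Pratelli and Rigo (2009) and Catalano and Lavenant (2023). The first paper notes the general bound of order $n^{-1/2}$ between predictive and empirical distributions. It obtains order $1/n$ for priors with a sufficiently regular density relative to a Dirichlet. The second shows that two Dirichlet posteriors merge at rate $1/n$ along arbitrary data, and finds rates for normalized generalized gamma priors. In both papers the fast rates concern particular priors on discrete distributions. Theorems 1 and 3 apply to all priors.

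Hill (1968) considered forecasts which give probability $1/(n+1)$ to each of the intervals cut out by the order statistics, and showed that no countably additive prior produces them. Such forecasts have $W_n\le1$. By Theorem 3, a prior on continuous distributions cannot even keep within $C/n$ of them.

The closest arguments come from the private release of running totals. Dwork, Naor, Pitassi and Rothblum (2010) and Chan, Shi and Song (2011) put double exponential noise on a binary tree. Bairaktari, Dahl and Larsen (2026) and Harrison and Leeman (2026) proved that the resulting maximum error, of order $(\log n)^2$, is optimal under pure differential privacy. Harrison and Leeman also obtained the optimal order $(\log n)^3$ for mean squared error.

Both proofs use a tree to locate a change in the input, the second by means of an exponential score on a four-ary tree. They are packing arguments in the sense of Hardt and Talwar (2010). Lemma A.2 is a device of the same kind, and we claim no novelty for it.

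Those theorems assume a likelihood ratio bound for all inputs, and they bound expected error at a fixed horizon. Theorem 1 has no such hypothesis and no moment conditions, and it bounds the weight at the data actually observed. The work here lies in passing from the posterior mean to a pathwise packing inequality, and then to the series tests.

Some other ingredients are also borrowed. Priors on log densities go back to Leonard (1978); for double exponential coefficients, see Giordano (2023). The bounded influence of a double exponential prior appears in Pericchi and Smith (1992). The two cases of Lemma A.5 are versions of Austin's (1966) theorem on square variation and of Bourgain's (1993) theorem on radial variation. The accumulation of bias over scales in Appendix C resembles the lower bound for thresholds in Bun, Nissim, Stemmer and Vadhan (2015).

**3. Where the logarithms come from.** This section is heuristic and is not used in the proofs. For bounded $f$, *tilting* $\theta$ by $sf$ means replacing it by

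$$e^{sf(x)}\,\theta(dx)/\theta(e^{sf}).$$

Tilt every $\theta$ chosen by the prior. The derivative of the log marginal likelihood at $s=0$ is then $n[\theta_n(f)-\hat\theta_n(f)]$. Take $f$ to be a step function. A prior of weight $W$ can give odds of at most about $e^{Ws}$ against a jump of size $s$ in the log density, at any given point.

Now inspect $\theta$ near a point, at $J$ successive scales, with $J$ of order $\log n$. Suppose the log density fluctuates by about $b$ at each scale. Then a fraction $e^{-CWb}$ of all points should look, at most of these scales, like the site of a jump of several times $b$. On the other hand, for any measure whatever, only a fraction $e^{-cJ}$ of the points can look that way. So $W$ is at least of order $J/b$.

If $\theta$ has a density, the fluctuations are square summable over scales. Then $b$ is small compared with $J^{-1/2}$, which gives the exponent $\frac32$. If the density is bounded, the fluctuations are summable on a set of nearly full dimension. Such a set is large enough for the argument, and gives the exponent $2$.

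**4. Conclusion.** A Dirichlet prior is often said to be worth a fixed number of observations. In the sense used here, only priors on discrete distributions can have that property. Belief in a density is worth somewhat more than $(\log n)^{3/2}$ observations, and belief in a continuous density somewhat more than $(\log n)^2$, however the prior is chosen.

These amounts are small compared with the sampling error, which is of order $\sqrt n$ on the same scale. With care over the fine details of the prior, little more than this need be paid, whatever the data.

## APPENDIX A

**Lower bounds for priors on densities.** Write $|A|$ for the length of an interval $A$. The *ramp for $A$* is the function which rises linearly from 0 to 1 across the middle half of $A$ and is constant on either side. Until the proof of Theorem 1, $C$ and $c$ denote positive absolute constants which may change from line to line.

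LEMMA A.1. *Let $f$ be the ramp for $A$. If $\varepsilon=\lambda(\alpha,\beta)<|A|/4$, then*

$$|\alpha(f)-\beta(f)|\le\varepsilon\,[1+4\alpha(A)/|A|].$$

PROOF. The two distribution functions differ at $t$ by at most $\varepsilon+\alpha(t-\varepsilon,t+\varepsilon]$. Average this over the middle half of $A$. □

A *cell of rank $j$* is an interval $(i4^{-j},(i+1)4^{-j}]$. Number its quarters $0,1,2,3$ from left to right. We work in $(0,1]$; everything applies equally to its integer translates.

For large $n$, define $J$ by $4^{6J}\le n<4^{6J+6}$. The cells of rank $4J$ in $(0,1]$ are *roots*, and those of rank $5J$ are *leaves*. For a finite counting measure $N$, put $y(A)=N(A)/(n|A|)$. Note that $n|A|\ge4^J$ for all cells of rank at most $5J$.

Fix a leaf $\ell$. Let $I_0\supset I_1\supset\cdots\supset I_J=\ell$ be the chain of cells leading to it from its root. Let $\ell^*$ be the cell of rank $4J$ immediately to the right of $I_0$. For $1\le j\le J$, take the two quarters of $I_{j-1}$ whose numbers have parity opposite to that of $I_j$. Call the left one $L_j$ and the right one $R_j$. Put $\sigma_j=1$ if $I_j$ lies between them, and $\sigma_j=0$ otherwise. The $2J+2$ cells $L_j,R_j,\ell,\ell^*$ are disjoint.

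Let $f_\ell$ be the ramp for $\ell$ minus the ramp for $\ell^*$. Then $0\le f_\ell\le1$, and $f_\ell$ vanishes off $I_0\cup\ell^*$. It is identically 0 or 1 on each $L_j$ and $R_j$, with

$$f_\ell|_{R_j}-f_\ell|_{L_j}=\sigma_j.\tag{A.1}$$

Fix integers $K\ge1$ and $1\le q\le J^2$. Put

$$\xi_j=\log\frac{N(R_j)}{N(L_j)},\qquad u=y(\ell)+y(\ell^*),\qquad\chi(y)=\frac{Jy}{1+Jy}.$$

For $0\le s\le4$, define

$$\psi_\ell(N,s)=\Big(1+\frac uK\Big)^{-J}\prod_{j=1}^J\frac{\chi(y(L_j))\,\chi(y(R_j))}{\cosh(q\xi_j-s\sigma_j)}.$$

The $j$th factor is taken as 0 if $N(L_j)N(R_j)=0$. Thus $0\le\psi_\ell\le1$. Let $\Phi(s)$ be the average of $\psi_\ell(N,s)$ over all leaves.

LEMMA A.2. *For every $N$, $\Phi(4)\le(2/3)^J$.*

PROOF. Choose a leaf by picking a root, and then successive quarters, uniformly at random. Given $I_{j-1}$ and the parity of $I_j$, the cells $L_j$ and $R_j$ are determined, while $\sigma_j$ is a fair coin. One of $q\xi_j$ and $q\xi_j-4$ has absolute value at least 2. So the conditional mean of the $j$th factor is at most $\frac12(1+1/\cosh2)<\frac23$. □

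The next lemma relates the derivative in $s$ to the effect of deleting an observation. Summing over the points $x$ of $N$, with multiplicity, let

$$S_\ell=\sum_xf_\ell(x)\,[\psi_\ell(N,s)-\psi_\ell(N-\delta_x,s)].$$

LEMMA A.3. *$|S_\ell+q\,\partial\psi_\ell/\partial s|\le CJ\psi_\ell+CJ^64^{-J}$. In particular, $|S_\ell|\le CJ^3$.*

PROOF. If some $N(L_j)$ or $N(R_j)$ vanishes, the left side is 0. Suppose not.

Let $A$ be one of these $2J$ cells. Regard $\psi_\ell$ as a function $G_A(z)$ of the real variable $z=N(A)$, with the other counts fixed. The first two derivatives of $\log G_A$ with respect to $\log z$ are bounded in absolute value by $2q$ and $2q^2$. The factor $\chi$ gives $G_A(z)\le Jz4^{-J}$. Hence

$$|G_A'(z)|\le2qJ4^{-J},\qquad|G_A''(z)|\le8q^2J4^{-J}/z.$$

For integers $z\ge1$, it follows that

$$\big|z[G_A(z)-G_A(z-1)]-zG_A'(z)\big|\le8q^2J4^{-J}.$$

Use Taylor's theorem if $z\ge2$, and $G_A(0)=0$ if $z=1$.

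So, with error at most $16J^64^{-J}$, the points in these cells contribute to $S_\ell$ the amount

$$\sum_Af_\ell|_A\,N(A)\,G_A'(N(A))=\psi_\ell\Big[-q\sum_j\sigma_j\tanh(q\xi_j-s\sigma_j)+\sum_A\frac{f_\ell|_A}{1+Jy(A)}\Big].$$

Here (A.1) was used. The first term on the right is $-q\,\partial\psi_\ell/\partial s$, and the second is between 0 and $2J\psi_\ell$.

Deleting a point $x$ of $\ell\cup\ell^*$ lowers $u$ by an amount $\eta_x\le4^{-J}$, where $\sum\eta_x=u$. This multiplies $\psi_\ell$ by

$$\Big(1+\frac{\eta_x}{K+u-\eta_x}\Big)^J\le1+\frac{4J\eta_x}{K+u}.$$

So these points contribute at most $4J\psi_\ell$ in absolute value. Other points contribute nothing. For the last assertion, note that $|\partial\psi_\ell/\partial s|\le J$. □

Now take $N=n\theta_n$. Let $\hat Y(s)$ be the average over leaves of

$$\psi_\ell(N,s)\,[N(f_\ell)-n\hat\theta_n(f_\ell)]-S_\ell.\tag{A.2}$$

LEMMA A.4. *Fix $K$. Almost surely $P_\nu$, for all large $n$ and all $q\le J^2$,*

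$$\int_0^4|\hat Y(s)|\,ds\le2^{-J}.$$

PROOF. Define $Y(s)$ in the same way, with $\theta$ in place of $\hat\theta_n$. Then $\hat Y(s)=E\{Y(s)\mid X_1,\ldots,X_n\}$.

Fix $\theta$, $s$ and $q$. For the moment let $N$ be a Poisson process with intensity $n\theta$. The term of $Y$ indexed by $\ell$ is

$$\sum_xf_\ell(x)\psi_\ell(N-\delta_x,s)-n\theta(f_\ell)\psi_\ell(N,s).$$

It has mean 0 by the Mecke formula, which says that

$$E\sum_xF(x,N-\delta_x)=n\int EF(x,N)\,\theta(dx)$$

for measurable $F\ge0$. See Last and Penrose (2018, Chapter 4).

Let $Y_I$ be the average of these terms over the leaves in a root $I$. It depends only on the points in $I\cup I^*$, where $I^*$ is the next cell of the same rank. So the $Y_I$ for even-numbered roots are independent, as are those for odd-numbered roots.

Write $\|\cdot\|$ for the $L^{24}$ norm. Every cumulant of $N(f_\ell)$ lies between 0 and $n\theta(I\cup I^*)$. Therefore

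$$\|N(f_\ell)-n\theta(f_\ell)\|^2\le C[1+n\theta(I\cup I^*)].$$

By Lemma A.3, $\|Y_I\|^2\le C[J^6+n\theta(I\cup I^*)]$.

For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum V_i\|^2\le C\sum\|V_i\|^2$; see Chow and Teicher (1997, Section 10.3). Apply this to the even and odd roots separately:

$$\|Y(s)\|\le C4^{-4J}(4^{4J}J^6+n)^{1/2}\le C4^{-J}.$$

The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and given this event it is a sample from $\theta$. So for the actual sample, $E|Y(s)|^{24}\le C\sqrt n\,4^{-24J}$, uniformly in $\theta$. By Jensen's inequality, the same bound holds for $\hat Y(s)$ under $P_\nu$.

The inequalities of Minkowski and Markov now give

$$P_\nu\Big\{\int_0^4|\hat Y(s)|\,ds>2^{-J}\Big\}\le C\sqrt n\,2^{-24J}\le Cn^{-3/2}.$$

Sum over $q\le J^2$ and apply the Borel–Cantelli lemma. □

PROPOSITION A.1. *Fix $K$. Almost surely $P_\nu$, for all large $n$ and all $q\le J^2$,*

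$$\Phi(0)\ge(3/4)^J\quad\text{implies}\quad KW_n+J\ge cqJ.$$

PROOF. If $W_n\ge4^{J-1}$, the conclusion is clear for large $J$. Otherwise Lemma A.1 applies to both ramps in $f_\ell$, and

$$|N(f_\ell)-n\hat\theta_n(f_\ell)|\le W_n(2+4u).$$

If $u\le K$, then $(2+4u)\psi_\ell\le6K\psi_\ell$. If $u>K$, then

$$(2+4u)\psi_\ell\le4K(1+u/K)^{1-J}\le8K2^{-J}.$$

Average over leaves, using (A.2) and Lemma A.3:

$$-q\Phi'(s)\le C(KW_n+J)[\Phi(s)+2^{-J}]+|\hat Y(s)|.$$

With this $C$, let $\beta=C(KW_n+J)/q$. Then the derivative of $e^{\beta s}[\Phi(s)+2^{-J}]$ is at least $-e^{4\beta}|\hat Y(s)|$. Integrate from 0 to 4. By Lemmas A.2 and A.4,

$$(3/4)^J\le e^{4\beta}[(2/3)^J+2\cdot2^{-J}]\le3e^{4\beta}(2/3)^J.$$

So $4\beta\ge J\log(9/8)-\log3$. □

It remains to find enough leaves where $\theta$ fluctuates little. If $I$ is the cell of rank $j$ containing $t$, put

$$d_j(t)=\frac{\theta(I)}{|I|},\qquad\Delta_j(t)=\max_A\Big|\frac{\theta(A)}{|A|}-d_j(t)\Big|,$$

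where $A$ runs over the quarters of $I$.

LEMMA A.5. *Let $\theta$ satisfy the hypothesis of Theorem* 1(a) *or* 1(b)*. Put $p=2$ in the first case and $p=1$ in the second. After an integer translation, there are $M\ge1$ and a nonzero finite measure $m$ on $(0,1]$ such that*

(i) *$m(I)\le(1.01/4)^j$ for every cell $I$ of rank $j$;*

(ii) *for $m$-almost all $t$, $d_j(t)\ge1/M$ for all $j$, and $\theta[t-r,t+r]\le Mr$ for all $r>0$;*

(iii) *$\int\sum_j\Delta_j^p\,dm<\infty$.*

PROOF. *Case* (a). Translate so that the absolutely continuous part of $\theta$ charges $(0,1]$. By Lebesgue's differentiation theorem, the set $E\subset(0,1]$ where the inequalities in (ii) hold has positive length for large $M$. Let $m$ be Lebesgue measure on $E$.

Under Lebesgue measure on $(0,1]$, the $d_j$ form a martingale, with $d_0\le1$ and $d_{j+1}\le4d_j$. Stop it at the first time $\tau$ that it exceeds $M$. The stopped martingale is bounded by $4M$. On each cell of rank $j$, $\Delta_j^2$ is at most four times the average of $(d_{j+1}-d_j)^2$. By orthogonality of the increments,

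$$\int_0^1\sum_{j<\tau}\Delta_j^2\,dt\le64M^2.$$

Since $\tau=\infty$ on $E$, (iii) follows.

*Case* (b). Suppose the density is at most $B$ on the open interval $U$. Choose a cell $I$ with closure in $U$ and $\theta(I)>0$. Let $j_0$ be its rank, and translate so that $I\subset(0,1]$.

Descend from $I$ at random. At each step, with probability $1/300$ go to a quarter of greatest mass; otherwise choose a quarter uniformly. No quarter has probability more than $1.01/4$. The cells shrink to a point $T$ with a continuous law, so almost surely $T$ belongs to all of them.

The four deviations in the definition of $\Delta_j$ add to 0, so the largest is at least $\Delta_j/3$. Thus for $j\ge j_0$, $d_j(T)$ is a submartingale with values in $[0,B]$ and conditional mean increments at least $\Delta_j(T)/900$. Hence

$$E\sum_{j\ge j_0}\Delta_j(T)\le900B.$$

The limit of the submartingale has positive mean, so $\inf_jd_j(T)>0$ with positive probability. For large $M$, the second inequality in (ii) holds throughout $I$. Take $m$ to be $4^{-j_0}$ times the law of $T$, restricted to the set where both inequalities hold. □

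PROOF OF THEOREM 1. For $\nu$-almost all $\theta$, Proposition A.1 holds almost surely $\theta^\infty$, for all $K$ and all integer translates of $(0,1]$. Fix such a $\theta$ satisfying the hypothesis of (a) or (b). Take $p,M,m$ from Lemma A.5, and fix $K\ge80M$. Constants may now depend on $\theta$.

Almost surely, for large $n$,

$$\big|y(A)-\theta(A)/|A|\big|\le J^{-3}\tag{A.3}$$

for all cells $A\subset(0,2]$ of rank at most $5J$ with $\theta(A)\le4M|A|$. Indeed, there are at most $n$ such cells. By Bernstein's inequality, each fails with probability at most $2\exp\{-4^JJ^{-6}/(9M)\}$.

Write $\|m\|$ for the mass of $m$, and put

$$v_k=2^{-k}+\frac2{\|m\|}\int\sum_{2^{k+2}\le j<2^{k+4}}\Delta_j^p\,dm.$$

By (iii), $\sum v_k<\infty$. Define $k$ by $2^k\le J<2^{k+1}$, and let

$$q=\Big\lfloor\frac1{4M}\Big(\frac J{20v_k}\Big)^{1/p}\Big\rfloor.$$

Then $q\to\infty$. Also $q\le J^2$, because $1/v_k\le J$.

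Call $t$ *good* if it satisfies (ii) and $\sum_{4J\le j<5J}\Delta_j(t)^p\le v_k$. By Markov's inequality, the good points carry at least half the mass of $m$. By (i), the fraction of leaves which contain a good point is at least

$$\tfrac12\|m\|(1.01)^{-5J}\ge\tfrac12\|m\|e^{-J/20}.$$

Let $\ell$ contain a good point $t$, and let $n$ be large. With $i=4J+j-1$, (A.3) shows that $y(L_j)$ and $y(R_j)$ are within $\Delta_i(t)+J^{-3}$ of $d_i(t)$. Since $v_k\to0$, both are at least $1/(2M)$, and

$$|\xi_j|\le4M[\Delta_i(t)+J^{-3}].$$

Now $\log\cosh(x+x')\le|x|^p+|x'|$ for $p=1,2$. So

$$\sum_j\log\cosh(q\xi_j)\le(4Mq)^pv_k+4M\le J/20+4M.$$

The product of the factors $\chi$ is at least $(1+2M/J)^{-2J}\ge e^{-4M}$. By (ii) and (A.3), $u\le4M$, so $(1+u/K)^{-J}\ge e^{-J/20}$. Altogether, for large $n$,

$$\Phi(0)\ge\tfrac12\|m\|e^{-8M}e^{-3J/20}\ge(3/4)^J.$$

Proposition A.1 applies. Since $q\to\infty$, it gives

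$$W_n^p\ge cJ^{p+1}/v_k\qquad\text{for all large }n.$$

As $J$ is of order $\log n$ and $v_k\to0$, this shows that $W_n/(\log n)^{1+1/p}\to\infty$.

Finally, the sum of $1/n$ over the $n$ with a given $J$ is bounded. So for large $k$, the $n$ with $2^k\le J<2^{k+1}$ contribute at most $Cv_k$ to $\sum(\log n)^p/[n(1+W_n)^p]$. The series converges. □

## APPENDIX B

**Priors which attain the bounds.** We begin with sufficiency in Theorem 2(b) and (c). Put $p=2$ or $p=1$, respectively, and suppose

$$\sum_n\frac{(\log n)^p}{nw_n^p}<\infty.\tag{B.1}$$

Replacing $w_n$ by $\min(w_n,\sqrt n)$ preserves (B.1), so assume $w_n\le\sqrt n$. Let $H=\lceil\log_2n\rceil$.

LEMMA B.1. *There are $4\le a_0\le a_1\le\cdots$ with $\sum a_j^{-p}<\infty$ and $\sum_{j<H}a_j=O(w_n)$.*

PROOF. Put $u_i=w_{2^i}$ and $a_j=4+\inf_{i\ge j}u_i/(i+1)$. For $n\ge2$,

$$\sum_{j<H}a_j\le4H+u_{H-1}\le4H+w_n.$$

The terms of (B.1) with index in $(\sqrt n,n]$ add to at least $c(\log n)^{p+1}/w_n^p$. This shows both that $H=O(w_n)$ and that $\sum_k2^{k(p+1)}u_{2^k}^{-p}<\infty$. For $j\ge1$,

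$$a_j^{-p}\le\sum_{k:\,2^{k+1}>j}(2^{k+1}/u_{2^k})^p.$$

Now sum over $j$. □

For each integer $k$, let $r_k$ be the continuous function with slope 1 on $[k,k+1]$, slope 0 elsewhere, and $r_k(0)=0$. For each dyadic interval $I$ of length at most 1, let $\Lambda_I$ be the tent function which equals 1 at the midpoint of $I$ and vanishes off $I$. Let $Z_k$ and $Z_I$ be independent with density $\frac12e^{-|z|}$. Put

$$g(t)=-|t|+\frac14\sum_kZ_kr_k(t)+\sum_{j\ge0}\frac1{a_j}\sum_{|I|=2^{-j}}Z_I\Lambda_I(t).$$

For each $t$ the series converges almost surely, because $\sum a_j^{-2}<\infty$. Set $g(t)=0$ where it diverges.

If $|u|\le\frac12$, then $Ee^{uZ}=1/(1-u^2)\le e^{2u^2}$. By Fatou's lemma,

$$Ee^{g(t)}\le\exp\Big\{-|t|+\tfrac18(|t|+1)+2\sum a_j^{-2}\Big\}.$$

So $0<\int e^g<\infty$ almost surely. Let $\nu$ be the law of the probability $\theta$ with density $h=e^g/\int e^g$.

LEMMA B.2. *If $p=1$, then $h$ is almost surely bounded and continuous.*

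PROOF. Fix a unit interval, and consider the tents with $2^k\le j<2^{k+1}$. Their total absolute contribution is at most $V_k/a_{2^k}$, where $V_k$ is the maximum of at most $4^{2^k}$ sums, each of $2^k$ independent variables $|Z_I|$. Since $Ee^{|Z|/2}=2$,

$$EV_k\le2\log Ee^{V_k/2}\le2^{k+1}\log8.$$

Also $\sum2^k/a_{2^k}<\infty$, by monotonicity. So the series of tents converges uniformly on the interval, and its sup norm there has finite mean.

These sup norms are identically distributed over the unit intervals. By the Borel–Cantelli lemma, the tents contribute $o(|t|)$ as $|t|\to\infty$. So do the $r_k$, by the strong law. Thus $g$ is continuous and tends to $-\infty$. □

The next lemma shows that Bayes' formula defines a posterior for every data set, even one with ties. We use this version.

LEMMA B.3. *For all $x_1,\ldots,x_n$, $0<E\prod h(x_i)<\infty$.*

PROOF. Positivity is clear. By Hölder's inequality, it suffices to show that $Eh(x)^n<\infty$.

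Write $g=g_1+g_2$, where $g_2$ consists of the tents with $a_j\ge4n$. Then $g_1$ involves only finitely many levels, so its Lipschitz constant $L$ on $[x,x+1]$ has all moments. Moreover, $L$ is independent of $g_2$.

Bound $\int e^g$ below by the integral over $[x,x+1/(1+L)]$. Writing "ave" for the average over $t$ in this interval, Jensen's inequality gives

$$h(x)^n\le e^n(1+L)^n\operatorname{ave}\,\exp\{n[g_2(x)-g_2(t)]\}.$$

For each $t$, the last exponential has mean at most $\exp\{4n^2\sum a_j^{-2}\}$. □

PROOF OF SUFFICIENCY IN THEOREM 2(b) AND (c). Let $f$ rise linearly from 0 to 1 across a dyadic interval of length $2^{-H}$ inside $[k,k+1]$, and be constant on either side. Let $I_j$ be the dyadic interval of length $2^{-j}$ containing the rise. Successive linear interpolation at dyadic points gives

$$f=\text{constant}+r_k+\sum_{j<H}\pm\tfrac12\Lambda_{I_j}.$$

So tilting $\theta$ by $sf$ amounts to shifting $Z_k$ by $4s$ and each $Z_{I_j}$ by $\pm sa_j/2$. This changes the log of their joint density by at most $B_n|s|$, where

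$$B_n=4+\tfrac12\sum_{j<H}a_j.$$

Fix the data, and let

$$D(s)=E\prod_{i=1}^n\frac{h(x_i)e^{sf(x_i)}}{\theta(e^{sf})}.$$

By a change of variables, $|\log D(s)-\log D(0)|\le B_n|s|$. Since $f$ is bounded, Lemma B.3 permits differentiation under the expectation. The derivative of $\log D$ at 0 is $\sum f(x_i)-n\hat\theta_n(f)$. Therefore

$$n|\theta_n(f)-\hat\theta_n(f)|\le B_n.\tag{B.2}$$

For every $t$, one of these functions satisfies

$$1_{(-\infty,t]}\le1-f\le1_{(-\infty,t+2/n]}.$$

Since $B_n\ge2$, it follows that $W_n\le B_n=O(w_n)$. Lemma B.2 completes the proof of (c). □

PROOF OF REMARK 3. Let $\phi$ be smooth with compact support. The bound on distribution functions in the proof of Lemma A.1 gives $|\alpha(\phi)-\beta(\phi)|\le C_\phi\lambda(\alpha,\beta)$. So $\hat\theta_n(\phi)-\theta_n(\phi)\to0$, uniformly in the data. The posterior second moment of $\theta(\phi)$ is

$$\int\phi(x)\,\hat\theta_{n+1}(\phi\mid x_1,\ldots,x_n,x)\,\hat\theta_n(dx)=\theta_n(\phi)^2+o(1).$$

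Thus the posterior variance tends to 0. Apply the strong law to a countable convergence-determining family of such $\phi$. It follows that $\nu$ is consistent at every $\theta$, and in particular has full support.

Now reweight $\nu$ by $\exp\{-b\lambda(\theta,\theta_0)\}$. As $b\to\infty$, the new prior converges to point mass at $\theta_0$. Tilting by $sf$ moves $\theta$ a Lévy distance at most $|s|$. So the proof of (B.2) goes through for the new prior, with $B_n+b$ in place of $B_n$.

The Bayes estimate for a finite mixture is a convex combination of the estimates for its components. Hence finite mixtures of reweighted priors also attain $\{w_n\}$, and they are consistent by the argument just given. These mixtures are weak-star dense. □

PROOF OF SUFFICIENCY IN THEOREM 2(a). Choose integers $0=H_0<H_1<\cdots$ such that $w_n\ge k$ for $n>2^{H_k}$. Let $\mathcal P_k$ be the partition of $\mathbb R$ into dyadic intervals of length $2^{-H_k}$, closed on the right.

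Distribute mass over $\mathcal P_0$ by a Dirichlet with positive parameters adding to 1. Independently, divide the mass of each interval of $\mathcal P_k$ among its subintervals in $\mathcal P_{k+1}$ by a symmetric Dirichlet with parameters adding to 1. The sum of the squared masses in $\mathcal P_k$ has mean at most $(3/4)^k$. So the largest mass decreases to 0 almost surely, and the construction defines a continuous distribution.

The posterior is obtained by adding the counts to the parameters. Let $N=n\theta_n$, and let $t$ be an endpoint of $\mathcal P_k$. For an interval $I$ of the construction containing $t$, or for $I=\mathbb R$, put

$$e(I)=N(I)\,\hat\theta_n((-\infty,t]\mid I)-N(I\cap(-\infty,t]).$$

If $I\in\mathcal P_k$, then $e(I)=0$.

Let $I'$ be the next subinterval of $I$ containing $t$. Define $\phi$ on $I$ to be 1 to the left of $I'$, 0 to the right of $I'$, and $\hat\theta_n((-\infty,t]\mid I')$ on $I'$. Let $\phi=0$ off $I$. If $\alpha$ is the Dirichlet parameter used in $I$, then

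$$|e(I)-e(I')|=\Big|N(I)\frac{N(\phi)+\alpha(\phi)}{N(I)+1}-N(\phi)\Big|\le1.$$

Hence $|e(\mathbb R)|\le k+1$. Take the least $k$ with $2^{H_k}\ge n$. Then $W_n\le k+1\le w_n+2$. □

## APPENDIX C

**Bounded weight and discreteness.** Assume the hypothesis of Theorem 3. By Theorem 1(a), almost all $\theta$ are singular, and so have derivative 0 at Lebesgue-almost all points. Fubini's theorem gives a countable dense set $T\subset\mathbb R$ such that, for $\nu$-almost all $\theta$,

$$\theta[t-r,t+r]/r\to0\quad\text{as }r\to0,\quad\text{for all }t\in T.\tag{C.1}$$

Let $\mathcal P_0=\{\mathbb R\},\mathcal P_1,\ldots,\mathcal P_k$ be successively finer finite partitions into intervals, closed on the right, with cut points in $T$.

Given $\theta$, define a random descent $\mathbb R=I_0\supset I_1\supset\cdots\supset I_k$. From $I_{i-1}$, go to its subinterval $(t',t'']\in\mathcal P_i$ with probability $b^2-a^2$, where

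$$a=\theta((-\infty,t']\mid I_{i-1}),\qquad b=\theta((-\infty,t'']\mid I_{i-1}).$$

In other words, go to the subinterval containing a quantile whose level has density $2x$ on $[0,1]$. Write $a_i,b_i$ for the values at step $i$. The chance of ending at $A\in\mathcal P_k$ is

$$\psi_A(\theta)=\theta(A)\prod_{i=1}^k(a_i+b_i)\le2^k\theta(A),\tag{C.2}$$

with $\psi_A=0$ if $\theta(A)=0$. Each denominator in the product is at least $\theta(A)$. So $\psi_A$ is a Lipschitz function of the masses of $\mathcal P_k$. It is smooth in the relative interior of each face of the simplex.

Let $\partial_f$ denote the derivative at $s=0$ under tilting by $sf$. Let $t_A$ be the right endpoint of $A$, and let $f_A$ be the indicator of $(-\infty,t_A]$, so $f_A\equiv1$ if $t_A=\infty$. Put

$$D(\theta)=\sum_{A\in\mathcal P_k}\partial_{f_A}\psi_A(\theta).$$

LEMMA C.1. $\int D\,d\nu\le B$.

PROOF. Fix $r>0$. Let $y(\theta)=\sum_t\theta(t-2r,t+2r]/r$, summed over the cut points of $\mathcal P_k$, and let $\phi_A=\psi_Ae^{-y}$. Let $f_A^r$ be 1 minus the ramp for $(t_A-2r,t_A+2r]$, or 1 if $t_A=\infty$.

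Suppose $n>B/r$. By Lemma A.1 and the inequality $(1+y)e^{-y}\le1$, almost surely

$$\sum_A\phi_A(\theta_n)\,n[\theta_n(f_A^r)-\hat\theta_n(f_A^r)]\le B.$$

On taking expectations, $\hat\theta_n$ may be replaced by $\theta$. Given $\theta$, the term indexed by $A$ then has mean

$$E_\theta\big\{\sqrt n\,[\phi_A(\theta_n)-\phi_A(\theta)]\cdot\sqrt n\,[\theta_n(f_A^r)-\theta(f_A^r)]\big\}.$$

Now $\phi_A$ is a Lipschitz function of the masses of finitely many disjoint intervals, so this mean is bounded uniformly in $n$ and $\theta$. Intervals of mass 0 receive no observations, so $\phi_A$ is differentiable in the relevant directions. Since $\partial_f\theta(I)=\operatorname{cov}_\theta(1_I,f)$, the delta method shows that the mean converges to $\partial_{f_A^r}\phi_A(\theta)$. Fourth moments supply the uniform integrability. Thus

$$\int\sum_Ae^{-y}\big(\partial_{f_A^r}\psi_A-\psi_A\,\partial_{f_A^r}y\big)\,d\nu\le B.$$

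Here $|\partial_{f_A^r}y|\le y$, so the integrand is bounded uniformly in $r$. By (C.1), it converges to $D$ as $r\to0$. □

Call step $i$ *balanced* if no subinterval in $\mathcal P_i$ carries more than half the mass of $I_{i-1}$.

LEMMA C.2. *$D(\theta)$ is at least $\frac1{12}$ times the expected number of balanced steps.*

PROOF. Let $A=I_k$ and $V_i=\theta((-\infty,t_A]\mid I_i)$. Then $V_k=1$ and $V_{i-1}=a_i+(b_i-a_i)V_i$.

We claim that $E(V_i\mid I_i)\ge\frac23$ for all $i$. If this holds for $i$, then

$$E(V_{i-1}\mid I_i)\ge(a_i+2b_i)/3.\tag{C.3}$$

The right side is at least the mean of the density $2x$ conditioned on $[a_i,b_i]$. Averaging over $I_i$ gives $E(V_{i-1}\mid I_{i-1})\ge\frac23$. So the claim and (C.3) hold by backward induction.

Direct differentiation gives $\partial_{f_A}a_i=a_i(1-V_{i-1})$ and $\partial_{f_A}b_i=(1-b_i)V_{i-1}$. Since $\psi_A=\prod(b_i^2-a_i^2)$,

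$$D(\theta)=E\sum_{i=1}^k\frac{2b_i(1-b_i)V_{i-1}-2a_i^2(1-V_{i-1})}{b_i^2-a_i^2}.$$

Each numerator is affine and nondecreasing in $V_{i-1}$. By (C.3), we get a lower bound on replacing $V_{i-1}$ by $(a_i+2b_i)/3$. Dropping subscripts and putting $z=b-a$, the numerator becomes

$$\tfrac53(b^2-a^2)-\tfrac43(b^3-a^3)-\tfrac13z^2-\tfrac23az^2.$$

Given $I_{i-1}$, the mean of the $i$th term is therefore at least the sum of this expression over the subintervals of $I_{i-1}$. Since $2\sum az=1-\sum z^2$, that sum equals

$$\tfrac23\sum az(1-z).$$

This is nonnegative. If every $z\le\frac12$, then $\sum az\ge\frac14$, and the sum is at least $\frac1{12}$. □

PROOF OF THEOREM 3. Choose $\theta$ from $\nu$ and $X$ from $\theta$. Let $G$ be the event $\{\theta\{X\}=0\}$, and suppose that its probability $\gamma$ is positive.

Let $\mathcal Q_m$ be the partition cut at the first $m$ points of $T$, and let $Q_m$ be its interval containing $X$. Call an interval *light* if atoms of $\theta$ carry less than half its mass. By martingale convergence, the fraction of the mass of $Q_m$ carried by atoms tends almost surely to 0 on $G$, and to 1 off $G$.

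Fix $k$ and $0<\eta<\gamma$. Choose $m_1$ so that, except with probability $\eta$, the intervals $Q_m$ with $m\ge m_1$ are all light on $G$, and none is light off $G$.

A light interval has no atom with half its mass. So for large $m$, $\mathcal Q_m$ cuts it into pieces each having at most half its mass. We can therefore choose $m_2<\cdots<m_k$ in turn, and put $\mathcal P_i=\mathcal Q_{m_i}$, so that the following event has probability at most $2\eta$: the interval $Q_{m_1}$ is light, but one of steps $2,\ldots,k$ along the chain containing $X$ is unbalanced. By (C.2), the corresponding event for the random descent has probability at most $2^{k+1}\eta$.

Let $U$ be the union of the light intervals of $\mathcal P_1$. The density $2x$ gives mass at least $v^2$ to any subset of $[0,1]$ of length $v$. So the descent enters $U$ with probability at least

$$\int\theta(U)^2\,d\nu\ge(\gamma-\eta)^2.$$

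Lemmas C.1 and C.2 now give

$$B\ge\tfrac1{12}(k-1)\big[(\gamma-\eta)^2-2^{k+1}\eta\big].$$

Let $\eta\to0$ and then $k\to\infty$ to reach a contradiction. So $\gamma=0$, and almost all $\theta$ are discrete. □
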